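# Constructing Synthetic Treatment Groups without a Common Comparator

Claude

*Autonomous unpublished manuscript*

## Abstract

A synthetic treatment group predicts how a target population would respond to a new treatment. It reweights randomized trials, all of which compare that treatment with the target's control. We ask when it can be built from a network of two-arm trials with different comparators. We replace the mixture weights by a flow that balances outcome distributions at each treatment. When the populations are mixtures of $r$ unobserved classes, such a flow is also necessary for identification at interior points of the model. For almost all class proportions, it exists exactly when the control and the new treatment lie in a subnetwork with $r$ edge-disjoint spanning trees.

Our main result concerns stability. Let $\gamma$ be the least number of trials whose removal destroys this property. For random class proportions, the norm of the smallest flow has tail exponent exactly $\gamma$. With $n$ units per arm, the optimal mean squared error, averaged over the proportions, is $n^{-1/2}$ for $\gamma=1$ and $n^{-1}\log n$ for $\gamma=2$, up to an explicit logarithmic factor. It is of order $n^{-1}$ if and only if $\gamma\ge3$. Hence $r(K-1)+2$ trials are necessary and sufficient to transport all of $K$ treatments at the parametric rate, whereas a common comparator requires $(r+2)(K-1)$.

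## 1 Introduction

Evidence about a new treatment seldom comes from repetitions of one experiment. For example, a hospital may hold records of patients on a standard drug and wish to predict their outcomes on a new one. One available trial compares these two drugs. Others compare one of them with a competitor, or compare two competitors. Every trial recruits its own population, and the populations differ in ways that the covariates do not record.

Zhang, Liu and Zhang [1] allow such differences when there are only two treatments. They express the target's control distribution as a weighted mixture of the trials' control distributions, and apply the same weights to the treatment groups. In their Example 1, each population is a mixture of a few unobserved classes. With $r$ classes, their construction generally needs $r$ trials of the same comparison. Network meta-analysis, by contrast, only needs a connected network, but assumes that treatment contrasts transport between populations.

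In this paper we determine which networks support a synthetic treatment group, and how accurately. One might expect to need either $r$ trials on each step of a path, or $r$ disjoint paths. The first condition is not necessary and the second is not sufficient. Moreover, a network that barely identifies the target mean estimates it poorly.

Our contributions are the following.

- We construct a synthetic treatment group from a *balancing flow*. In the latent class model, we show that the target mean is not identified when this construction fails.
- We characterize the networks that generically admit a balancing flow, using a classical rank theorem from rigidity theory.
- We prove that the tail exponent of the smallest flow equals a combinatorial quantity, the *redundancy* $\gamma$ of the network.
- We give a closed-form estimator that does not use $r$, and a lower bound for all estimators. Together they determine which networks allow the parametric rate, and the smallest such networks.

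Section 2 reviews earlier work and Section 3 gives the setup. Section 4 treats identification, Section 5 the size of the weights, and Section 6 estimation. Section 7 draws consequences for design. Proofs are in the appendices.

## 2 Related Work

Transport through an invariant relation between potential outcomes was developed for binary outcomes in [2, 3] and for continuous outcomes in [1]. Wu and Mao [4] use several trials to identify the joint law of the potential outcomes. Zhou [5] balances means of proxies for unobserved effect modifiers. These works combine trials of one pair of treatments under rank or mixture conditions. Su et al. [6] handle unobserved modifiers in two trials that share a comparator, using individual-level proxies. We are not aware of a characterization for general networks.

In network meta-analysis, estimates can be written as flows on the graph of treatments [7, 8]. Our definition reduces to such a flow when $r=1$. Existing extensions adjust for measured covariates [9] or model a dependence on baseline risk [10].

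Synthetic nearest neighbors [11] complete a low-rank array from fully observed blocks. In Example 1 below, no two populations share two treatments. The connection between low-rank completion and rigidity is known [12, 13]. The matrix that arises here is that of an $r$-frame, whose generic rank was determined by Tay [14] and Whiteley [15]. Our Proposition 3 is a consequence of their theorem. Quantitative rigidity has been studied for well-chosen configurations [16], whereas we need lower tails for random ones.

With two treatments, our tail exponent is the familiar exponent $N-r+1$ for the least singular value of an $N\times r$ random matrix [17]. The instability of just-identified designs has a counterpart in panel models [18]. Our proofs borrow the sector decomposition used for Feynman integrals [19] and the van Trees argument [20].

## 3 Preliminaries

### 3.1 Problem Setup

Let $V=\{0,1,\dots,K-1\}$ be the set of treatments, with potential outcomes $Y(t)\in[0,1]$ and covariate $X\in\mathbb R^d$. The target population $D=0$ receives treatment $0$. We want its mean outcome under treatment $1$. For $i=1,\dots,N$, trial $i$ randomizes population $D=i$ between two distinct treatments $u_i$ and $v_i$. We assume consistency, no interference, and that every arm covers the target's covariate support.

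The trials are the edges of a multigraph on $V$. We represent the target comparison by $(u_0,v_0)=(0,1)$, and put
$$B_{ti}=\mathbf 1\{t=v_i\}-\mathbf 1\{t=u_i\},\qquad i=0,\dots,N.$$
Let $P_{i,t}$ be the law of $Y(t)$ given $X=x$ and $D=i$, and let $g_{i,t}$ be its mean. The observed laws are $P_{0,0}$ and $P_{i,u_i},P_{i,v_i}$ for $i\ge1$. We fix $x$ and suppress it unless stated otherwise. The parameter is $\theta=g_{0,1}$, whose average over the target's covariates is $\mathbb E[Y(1)\mid D=0]$. We write $|\cdot|$ for the Euclidean norm.

### 3.2 Assumptions Carried Over from Two Treatments

**Assumption 1 (Invariant Transition).** For each $t\ne1$ there is a bounded function $m_t$ such that $g_{i,1}=\int m_t\,dP_{i,t}$ for $i=0,\dots,N$.

This holds if $\mathbb E[Y(1)\mid Y(t),X,D]$ does not depend on $D$. That is the invariance assumption of [1], imposed for each comparator.

**Assumption 2 (Latent Classes).** For some $r\ge2$, there are probability vectors $a_0,\dots,a_N\in\mathbb R^r$ and laws $F_{t,k}$ such that
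$$P_{i,t}=F_t[a_i]:=\sum_{k=1}^r a_{ik}F_{t,k}.$$
For each $t$, the laws $F_{t,1},\dots,F_{t,r}$ are linearly independent.

This extends Example 1 of [1] to all treatments. We call $a_i$ the *composition* of population $i$. The compositions, the class laws and $r$ are unknown.

Assumption 2 implies Assumption 1, because linear independence makes the map $m\mapsto(\int m\,dF_{t,k})_k$ onto $\mathbb R^r$. For binary outcomes the converse holds with $r=2$, unless all the $g_{i,1}$ coincide. Indeed, each $g_{i,t}$ is then a nonconstant affine function of $g_{i,1}$, so the two extreme populations serve as classes.

## 4 Identification without a Common Comparator

### 4.1 Balancing Flows

We call $w\in\mathbb R^N$ a *balancing flow* if
$$\sum_{i=1}^N w_iB_{ti}P_{i,t}=B_{t0}P_{0,t}\qquad\text{for every }t\ne1.\tag{1}$$
Only observed laws enter (1). At each intermediate treatment, the weighted arms that enter have the same total outcome distribution as those that leave. For $K=2$, (1) is the mixture assumption of [1], with weights of either sign.

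**Theorem 1.** Under Assumption 1, every balancing flow satisfies
$$\theta=\sum_{i=1}^N w_iB_{1i}\,g_{i,1}=g_{0,0}+\sum_{i=1}^N w_i\,(g_{i,v_i}-g_{i,u_i}).\tag{2}$$
Formula (2) also holds without Assumption 1 if the contrasts $g_{i,t}-g_{i,0}$ do not depend on $i$.

**Example 1.** Consider a binary outcome and four treatments, with each pair compared once. The target's control risk is $0.54$.

| Trial $(u,v)$ | (0,1) | (0,2) | (0,3) | (2,3) | (2,1) | (3,1) |
|---|---|---|---|---|---|---|
| Risk under $u$ | .82 | .34 | .66 | .24 | .40 | .50 |
| Risk under $v$ | .28 | .32 | .35 | .65 | .20 | .18 |
| Weight | 1/4 | 1/2 | 1/4 | 1/4 | 1/4 | 1/2 |

These weights satisfy (1), so $\theta=.28/4+.20/4+.18/2=0.21$. The single direct trial cannot reproduce the target's control distribution, and transporting its risk difference gives $0$. The trial of $2$ against $3$ is used, although it involves neither treatment of interest.

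### 4.2 The Necessity of Balancing Flows

Under Assumption 2, linear independence turns (1) into
$$\sum_{i=1}^N w_i\rho_i=\rho_0,\qquad \rho_i=(B_{ti}a_i)_{t\ne1}\in\mathbb R^{r(K-1)}.\tag{3}$$

**Theorem 2.** Let Assumption 2 hold with all $a_{ik}>0$. Suppose that $F_{t,k}\le CF_{t,l}$ for some $C$ and all $t,k,l$, and that the means of $F_{1,1},\dots,F_{1,r}$ are not all equal. If there is no balancing flow, then every value in an open interval around $\theta$ arises from a model that satisfies Assumption 2 and has the same observed laws.

### 4.3 The Tree Packing Condition

A set $U\subseteq V$ is *packed* if the trials with both treatments in $U$ contain $r$ edge-disjoint spanning trees of $U$. A collection of trials *links* $0$ and $1$ if it has a packed set containing both. The *redundancy* $\gamma$ is the least number of trials whose removal leaves $0$ and $1$ unlinked. In particular, $\gamma=0$ if they are not linked to begin with.

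For a partition $\pi$ of a set of treatments, let $\operatorname{cr}(\pi)$ count the trials that join two different parts, and put
$$f(\pi)=\operatorname{cr}(\pi)-r(|\pi|-1).$$

**Proposition 3.**

(i) For almost every $(a_0,\dots,a_N)$, equation (3) has a solution if and only if $\gamma\ge1$.

(ii) If $\gamma\ge1$, there is a largest packed set $U\supseteq\{0,1\}$. Every partition of $U$ has $f\ge0$, and
$$\gamma=1+\min\{f(\pi):\pi\text{ is a partition of }U\text{ separating }0\text{ from }1\}.\tag{4}$$

The complete graph on $2r$ vertices splits into $r$ spanning paths. Hence one trial per comparison suffices when there are $2r$ treatments. On the other hand, a cycle of length at least three fails for $r=2$, although it joins any two treatments by two disjoint paths.

## 5 The Size of the Weights

Large weights amplify sampling error. Let
$$W=\min\{|w|:w\text{ is a balancing flow}\},$$
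with $W=\infty$ if there is none. By (3), under Assumption 2 this is a function of $a=(a_0,\dots,a_N)$. Investigators choose the comparisons but cannot choose the unobserved compositions, so we treat the latter as random.

**Assumption 3 (Random Compositions).** The vectors $a_0,\dots,a_N$ are independent. Their densities on the simplex are bounded above, and are bounded away from zero on a common nonempty open set.

Let $q$ be the largest number of minimizers in (4) that form a chain under refinement. Thus $1\le q\le K-1$. Below, $c$ and $C$ are positive constants that may depend on the network, on $r$ and on the quantities in Assumption 3.

**Theorem 4.** Under Assumptions 2 and 3, if $\gamma\ge1$, then for all $s\ge2$,
$$c\,s^{-\gamma}\le\Pr(W>s)\le C\,s^{-\gamma}(\log s)^{q-1}.$$
In particular, for $\alpha>0$, we have $\mathbb EW^\alpha<\infty$ if and only if $\alpha<\gamma$. The upper bound uses only independence and the upper bound on the densities.

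**Example 2.** Both bounds can be attained. Let $K=3$, $r=2$ and $a_i=(1-p_i,p_i)$, with the $p_i$ uniform. Trials 1 and 2 compare $(0,2)$, and trial 4 compares $(2,1)$.

If trial 3 also compares $(2,1)$, then (3) splits into two problems with two treatments each, and the tail is of order $1/s$. If trial 3 compares $(0,1)$, then
$$w_1=\frac{p_0-p_3}{p_4-p_3}\cdot\frac{p_4-p_2}{p_1-p_2}.$$
Given $p_4$, the two factors are independent with tails at least $c/s$. The tail of $W$ is therefore of order $(\log s)/s$. Both networks have $\gamma=1$ and $q=2$.

With a continuous covariate, the compositions move with $x$ and can be forced through unstable configurations. Square integrability of the weights then plays the role of an overlap condition.

**Corollary 5.**

(i) Let $a(\cdot)$ be a jointly measurable random function, independent of $X$. Suppose that for each $x$ the $a_i(x)$ are independent, with densities bounded uniformly in $x$. If $\gamma\ge3$, then $\mathbb E_X[W(a(X))^2\mid D=0]<\infty$ almost surely.

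(ii) Suppose that $1\le\gamma\le\min(2,d)$, and that the target's covariate density is bounded below on a closed ball. Then $\mathbb E_X[W(a(X))^2\mid D=0]=\infty$ for a nonempty $C^1$-open set of composition functions on that ball.

## 6 Weight Estimation and Optimal Rates

### 6.1 Minimizing a Penalized CMMD

As in [1], we measure imbalance by the conditional maximum mean discrepancy (CMMD). Let $\mathcal G$ be the reproducing kernel Hilbert space of a Gaussian kernel on $[0,1]$, and let $\mu_{i,t}\in\mathcal G$ be the mean embedding of $P_{i,t}$. Define $A:\mathbb R^N\to\mathcal G^{K-1}$ and $b\in\mathcal G^{K-1}$ by
$$(Aw)_t=\sum_{i=1}^Nw_iB_{ti}\mu_{i,t},\qquad b_t=B_{t0}\mu_{0,t},\qquad t\ne1.$$
Given any estimates $\hat\mu_{i,t}$ and $\hat g_{i,1}$ for the observed arms, form $\hat A$ and $\hat b$. For $\lambda>0$, set
$$\hat w=\arg\min_w\big\{\|\hat Aw-\hat b\|^2+\lambda^2|w|^2\big\}=(\hat A^*\hat A+\lambda^2I)^{-1}\hat A^*\hat b.$$
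Let $\hat\theta$ be $\sum_i\hat w_iB_{1i}\hat g_{i,1}$, clipped to $[0,1]$. Let $\delta^2$ be the sum of the squared errors of all the estimates used.

**Theorem 6.** Let Assumption 1 hold with $m_t\in\mathcal G$, and put $\Lambda^2=\sum_{t\ne1}\|m_t\|_{\mathcal G}^2$. Then
$$|\hat\theta-\theta|\le2(1+\Lambda)(1+W)\frac{(\delta+\lambda)^2}{\lambda}.$$

The bound is deterministic and holds at each $x$. It needs neither a unique flow nor an estimate of $r$.

### 6.2 Optimal Rates

We now consider a single covariate stratum, with $n$ independent observations in each observed arm. We use empirical embeddings, sample means and $\lambda=n^{-1/2}$.

Let $\mathcal F$ consist of the families $(F_{t,k})$ for which, for each $t$, the Gram matrix of the embeddings of $F_{t,1},\dots,F_{t,r}$ has least eigenvalue at least $\kappa^2$. Here $\kappa>0$ is fixed and sufficiently small in terms of $r$ and the kernel. Constants may now also depend on $\kappa$ and the kernel. Define
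$$R_n=\inf_{\tilde\theta}\ \sup_{F\in\mathcal F}\ \mathbb E(\tilde\theta-\theta)^2.$$
The expectation is over the compositions and the data. The infimum is over all estimators, including those that know $r$ and the law of the compositions.

**Theorem 7.** Under Assumptions 2 and 3, the following bounds hold for $n\ge2$. The upper bounds are attained by $\hat\theta$.

| Redundancy | Lower bound on $R_n$ | Upper bound on $R_n$ |
|---|---|---|
| $\gamma=0$ | $c$ | $1$ |
| $\gamma=1$ | $c\,n^{-1/2}$ | $C\,n^{-1/2}(\log n)^{q-1}$ |
| $\gamma=2$ | $c\,n^{-1}\log n$ | $C\,n^{-1}(\log n)^{q}$ |
| $\gamma\ge3$ | $c\,n^{-1}$ | $C\,n^{-1}$ |

When $\gamma\ge1$, the mean squared error is $O(1/n)$ for almost every fixed $a$, by Theorem 6. For $\gamma\le2$, no estimator keeps this rate on average over $a$.

## 7 Consequences for Trial Design

With two treatments and $N\ge r$, we have $\gamma=N-r+1$ and $q=1$. In the latent class setting of [1], the exact order of $R_n$ is therefore $n^{-1/2}$ with $r$ trials, $n^{-1}\log n$ with $r+1$ trials, and $n^{-1}$ with more.

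Now take $r=2$ and one trial per comparison. With four treatments, the only minimizer in (4) is the partition into singletons, which has $f=0$. Hence $R_n\asymp n^{-1/2}$. With five treatments the minimum is $2$, so $R_n\asymp n^{-1}$.

In general, two spare trials can stabilize an entire network.

**Corollary 8.** The least number of trials for which $R_n=O(1/n)$ for every choice of the new treatment in $V\setminus\{0\}$ is $r(K-1)+2$. If all trials must share a common comparator, the least number is $(r+2)(K-1)$.

## 8 Conclusion

We have shown that synthetic treatment groups extend to networks of trials. With $r$ unobserved classes, tree packing takes the place of connectivity, and the redundancy of the packing determines the attainable accuracy.

Three questions remain. First, for $\gamma\le2$ and $q>1$, we have not determined the exact power of the logarithm. Second, for continuous covariates we have given pointwise bounds and an integrability criterion, but no limit theory. Third, Theorem 4 does not cover multi-arm trials, in which several edges share a composition. A generic full-rank criterion for the corresponding matrix is known from list decoding [21, 22], but we do not know its tail exponent.

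## Appendix A. Proofs of the Results in Section 4

Throughout the appendices, we write $h\in\mathbb R^{r(K-1)}$ as $(h_t)_{t\in V}$, with $h_t\in\mathbb R^r$ and $h_1=0$. With $\Delta_ih=h_{v_i}-h_{u_i}$, we have
$$\langle\rho_i,h\rangle=\langle a_i,\Delta_ih\rangle.$$

### A.1 Proof of Theorem 1

Integrating $m_t$ against (1) gives $\sum_iw_iB_{ti}g_{i,1}=B_{t0}\theta$ for $t\ne1$. Sum over $t\ne1$ and use $\sum_{t\in V}B_{ti}=0$. This yields the first equality in (2).

Integrating $y$ against (1) gives
$$\sum_iw_i(g_{i,v_i}-g_{i,u_i})=\sum_t\sum_iw_iB_{ti}g_{i,t}=\sum_iw_iB_{1i}g_{i,1}-g_{0,0}.$$
This is the second equality, and it does not use Assumption 1.

Finally, taking total masses in (1) gives $\sum_iw_iB_{ti}=B_{t0}$ for $t\neq1$, and hence for all $t$. If $g_{i,t}-g_{i,0}=e_t$ for all $i$, the left side of the display equals $\sum_tB_{t0}e_t=\theta-g_{0,0}$. ∎

### A.2 Proof of Theorem 2

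By (3), there is $h$ with $\langle\rho_0,h\rangle=1$ and $\langle\rho_i,h\rangle=0$ for $i\ge1$. Put $\beta_i=\langle a_i,h_{u_i}\rangle$. Then $\beta_0=-1$, and $\beta_i=\langle a_i,h_t\rangle$ for every observed arm $(i,t)$.

Let $z$ be a difference of two coordinate vectors with $\int y\,dF_1[z]\ne0$. Define
$$a_i^\tau=a_i+\tau\beta_iz,\qquad F^\tau_{t,k}=F_{t,k}-\frac{\tau h_{tk}}{1+\tau\langle z,h_t\rangle}F_t[z].\tag{5}$$
For small $|\tau|$ these are probability vectors and probability laws, by the positivity and domination hypotheses. We have
$$F_t^\tau[\,\cdot\,]=F_t\big[(I+\tau zh_t^T)^{-1}\,\cdot\,\big],$$
so linear independence is preserved.

On every observed arm, $a_i^\tau=(I+\tau zh_t^T)a_i$, and therefore $F_t^\tau[a_i^\tau]=P_{i,t}$. Since $h_1=0$, the new target mean is $\theta-\tau\int y\,dF_1[z]$. ∎

### A.3 Proof of Proposition 3

For a set $J$ of edges, let $f_J$ denote $f$ computed from those edges. We use two published results.

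- **Tree packing [23, 24].** A multigraph has $r$ edge-disjoint spanning trees if and only if $f(\pi)\ge0$ for every partition of its vertices.
- **Generic rank [15].** For generic vectors $a_i\in\mathbb R^r$, the rank of $(\rho_i)_{i\in J}$ is the rank of $J$ in the union of $r$ copies of the graphic matroid. By the matroid union formula, this equals
$$r(K-1)+\min_\pi f_J(\pi),\tag{6}$$
where $\pi$ ranges over the partitions of $V$.

Here "generic" means that every minor that is a nonzero polynomial takes a nonzero value. The generic rank is the largest possible rank. Minors are homogeneous in each $a_i$, so almost every tuple of compositions is generic.

We also use a *merging property*. If a packed set meets exactly $k$ parts of $\pi$, then at least $r(k-1)$ trials run between those parts. Merging them therefore does not increase $f$.

**(i)** We prove the claim for any set $J$ of trials. By (6), adding the edge $(0,1)$ leaves the generic rank unchanged if and only if some minimizer of $f_J$ puts $0$ and $1$ in one part.

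If $J$ links $0$ and $1$, merging produces such a minimizer. Conversely, let a minimizer have a part $U\supseteq\{0,1\}$. Splitting $U$ by a partition $\pi'$ changes $f_J$ by $f_J(\pi')$, which must be nonnegative. Hence $U$ is packed.

**(ii)** Take two intersecting packed sets and any partition of their union. Two merges turn it into the trivial partition, which has $f=0$. So the union is packed. This gives the largest packed set $U$, and $f\ge0$ on its partitions.

Let a partition $\pi$ of $U$ separate $0$ from $1$. Keep only the trials inside $U$ and contract each part to a vertex. By (6), the generic vectors of the contracted network span $\mathbb R^{r(|\pi|-1)}$. Choose a basis among them, and delete the other $f(\pi)$ crossing trials. Then delete one basis trial whose coefficient in the expansion of the contracted target vector is nonzero.

Equation (3) now has no solution in the contracted network. It has none inside $U$ either, since summing its equations over each part would give one. By (i), the remaining trials inside $U$ do not link $0$ and $1$. Neither does the whole remaining network, because every packed set containing $0$ and $1$ lies in $U$. Thus $\gamma\le f(\pi)+1$.

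Conversely, remove $\gamma$ trials so as to destroy the link, and let $J$ be the remaining trials inside $U$. By the proof of (i), every minimizer $\pi$ of $f_J$ over partitions of $U$ separates $0$ from $1$. The trivial partition is then not a minimizer, so $f_J(\pi)\le-1$. Hence $f(\pi)\le\gamma-1$. ∎

## Appendix B. Proofs of the Results in Section 5

### B.1 Proof of the Upper Bound in Theorem 4

Discarding the trials outside $U$ can only increase $W$, so assume $V=U$. Put $p=K-1$. It suffices to treat $s\ge8p$.

**Step 1: a large flow forces a large dual set.** If $W>s$, then $\rho_0$ lies outside the compact convex set $\{\sum_iw_i\rho_i:|w|\le s\}$. By separation, there is $h^*$ with $\langle\rho_0,h^*\rangle=s$ and $|\langle\rho_i,h^*\rangle|\le1$ for $i\ge1$. Since $|a_0|\le1$, we have $|h_0^*|\ge s$. Consider the random set
$$\mathcal K=\{h:|h_0|\ge s/4,\ |\langle\rho_i,h\rangle|\le3\text{ for all }i\ge1\}.$$
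As $|\rho_i|\le\sqrt2$, on the event $W>s$ it contains the cylinder
$$\{\tau h^*+e:\tau\in[1/2,1],\ e\perp h^*,\ |e|\le1\}.$$
This cylinder has volume $c|h^*|$, and $|h|\le2|h^*|$ on it. Hence $W>s$ implies $\int_{\mathcal K}|h|^{-1}dh\ge c$.

**Step 2: taking expectations.** For every $z\in\mathbb R^r$,
$$\Pr(|\langle a_i,z\rangle|\le3)\le C/(1+|z|).$$
To see this, write $z=\alpha\mathbf 1+z'$ with $z'\perp\mathbf 1$. The event is a slab of width $6/|z'|$ in the simplex, so its probability is at most $C/(1+|z'|)$. If the event is nonempty, then $|\alpha|\le3+|z'|$, so $1+|z|\le C(1+|z'|)$.

Markov's inequality, Fubini's theorem and independence now give
$$\Pr(W>s)\le C\int_{|h_0|\ge s/4}\frac1{|h|}\prod_{i\ge1}\frac1{1+|\Delta_ih|}\,dh.\tag{7}$$

**Step 3: decomposition into sectors.** For each $h$, choose a minimum spanning tree of the *complete* graph on $V$ with edge lengths $|h_u-h_v|$. Order its edges so that their lengths satisfy $l_1\ge\dots\ge l_p$. There are finitely many ordered trees, so it suffices to bound the part of (7) belonging to one of them.

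Let $\pi_k$ be the partition into $k+1$ parts obtained by deleting the first $k$ tree edges. Put $f_k=f(\pi_k)$, so that $f_0=0$, and put $L_k=1+l_k$.

In a minimum spanning tree, no edge on the path between two vertices is longer than the distance between them. Hence every trial crossing $\pi_k$ has $|\Delta_ih|\ge l_k$. Exactly $f_k-f_{k-1}+r$ trials cross $\pi_k$ but not $\pi_{k-1}$. Therefore
$$\prod_{i\ge1}(1+|\Delta_ih|)^{-1}\le\prod_{k=1}^pL_k^{-(f_k-f_{k-1}+r)}.$$

Let $j$ be the first index for which $\pi_j$ separates $0$ from $1$. Edge $j$ is a longest edge on the tree path between them, so $L_j\ge s/(4p)$. Also $|h|\ge\max(1,l_1/2)\ge L_1/3$.

Use the differences along the tree edges as coordinates. This change of variables is unimodular. Passing to polar coordinates in each difference bounds the volume element by $C\prod_kL_k^{r-1}dL_k$.

**Step 4: evaluating a sector.** Set $L_{p+1}=1$ and $\eta_k=\log(L_k/L_{k+1})\ge0$. Summation by parts gives
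$$\log L_1+\sum_{k=1}^p(f_k-f_{k-1})\log L_k=\sum_{k=1}^p(f_k+1)\eta_k.$$
The contribution of the sector is therefore at most
$$C\int_{\eta\ge0,\ \sum_{k\ge j}\eta_k\ge\ell}\exp\Big(-\sum_{k=1}^p(f_k+1)\eta_k\Big)\,d\eta,\qquad \ell=\log\frac s{4p}.$$

By Proposition 3, every rate $f_k+1$ is at least $1$. For $k\ge j$ the rate is at least $\gamma$, with equality for at most $q$ indices. The integral is thus at most $\Pr(\Gamma+Z\ge\ell)$. Here $\Gamma$ is a gamma variable of shape $q$ and rate $\gamma$, and $Z$ is an independent sum of at most $p$ independent exponential variables with rates at least $\gamma+1$. Conditioning on $Z$ bounds this probability by
$$C(1+\ell)^{q-1}e^{-\gamma\ell}\,\mathbb Ee^{\gamma Z}\le Cs^{-\gamma}(\log s)^{q-1}.\qquad∎$$

### B.2 The Local Structure of Non-identification

**Lemma 9.** Let $O$ be a nonempty open subset of the interior of the simplex. There are a set $S$ of $\gamma$ trials, a point $a^*\in O^{N+1}$, and a smooth map $a\mapsto h(a)$ near $a^*$, with the following properties near $a^*$.

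1. $\langle\rho_0,h\rangle=1$, and $\langle\rho_i,h\rangle=0$ for every trial $i\notin S$.
2. The map $\sigma(a)=(\langle\rho_i,h\rangle)_{i\in S}$ is a submersion into $\mathbb R^\gamma$, and $\sigma(a^*)=0$.
3. $W\ge1/|\sigma|$, and $W=\infty$ if and only if $\sigma=0$.

For $\gamma=0$ we read $\sigma\equiv0$.

**Proof.** Let $S$ be a smallest set whose removal destroys the link, and let $H$ be the remaining trials. Write $\rho_H=(\rho_i)_{i\in H}$. Begin with generic vectors $a_i\in\mathbb R^r$, not restricted to the simplex, and let $k$ be the rank of $\rho_H$.

By Proposition 3(i) and the minimality of $S$, the vector $\rho_0$ is outside $\operatorname{span}\rho_H$ but inside $\operatorname{span}(\rho_H,\rho_i)$ for each $i\in S$. Hence each such $\rho_i$ lies in $\operatorname{span}(\rho_H,\rho_0)$, with a nonzero coefficient on $\rho_0$. In particular, the whole family has generic rank $k+1$, and so has rank at most $k+1$ for every $a$.

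Choose $\tilde h\perp\rho_H$ with $\langle\rho_0,\tilde h\rangle=1$. Then $\Delta_i\tilde h\ne0$ for $i\in S$. Since $r\ge2$, we may replace each $a_i$ with $i\in S$ by a nonzero vector orthogonal to $\Delta_i\tilde h$. We now have
$$\operatorname{rank}\rho_H=k,\qquad\langle\rho_0,\tilde h\rangle=1,\qquad\langle\rho_i,\tilde h\rangle=0\ \ (i\ge1),\qquad\Delta_i\tilde h\ne0\ \ (i\in S).\tag{8}$$

Property (8) survives any map $a_i\mapsto c_iMa_i$ with $c_i\ne0$ and $M$ invertible, if we replace $\tilde h_t$ by $c_0^{-1}M^{-T}\tilde h_t$. Use one such map to make the coordinates of every $a_i$ sum to one. Then apply $M=\epsilon I+(1-\epsilon)o\mathbf 1^T$, with $o\in O$ and $\epsilon>0$ small. This gives $a^*\in O^{N+1}$ satisfying (8).

Near $a^*$, the families $\rho_H$ and $(\rho_H,\rho_0)$ keep their maximal ranks $k$ and $k+1$. Let $\Pi$ be the orthogonal projection onto $(\operatorname{span}\rho_H)^\perp$, and put
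$$h(a)=\Pi\rho_0/|\Pi\rho_0|^2.$$
This map is smooth, satisfies property 1, and does not depend on $(a_i)_{i\in S}$. By the rank bound, for each $i\in S$ and every value of $a_i\in\mathbb R^r$,
$$\rho_i-\langle a_i,\Delta_ih\rangle\rho_0\in\operatorname{span}\rho_H.\tag{9}$$

Pairing (9) with $\tilde h$ shows that $\Delta_ih(a^*)=\Delta_i\tilde h$, so $\sigma(a^*)=0$. This vector is nonzero and orthogonal to $a_i^*$, so it is not a multiple of $\mathbf 1$. Thus $\sigma_i$ has a nonzero derivative in $a_i$ along the simplex. It does not depend on the other compositions in $S$. This proves property 2.

Every solution of (3) satisfies $1=\sum_{i\in S}w_i\sigma_i$, so $W\ge1/|\sigma|$. If some $\sigma_i\ne0$, then (9) supplies a solution. This proves property 3. ∎

### B.3 Proofs of the Lower Bound in Theorem 4 and of Corollary 5

Apply Lemma 9 with $O$ inside the open set of Assumption 3. Near $a^*$, the components of $\sigma$ can be completed to a coordinate system, and the density of $a$ is bounded below. Hence the event that $a$ is near $a^*$ and $|\sigma|<1/s$ has probability at least $cs^{-\gamma}$. On this event $W>s$. ∎

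For Corollary 5(i), the upper bound in Theorem 4 bounds $\mathbb EW(a(x))^2$ uniformly in $x$. The claim follows from Fubini's theorem.

For (ii), let $x_0$ be the center of the ball. Since $d\ge\gamma$, there is a smooth composition function with $a(x_0)=a^*$ for which $\sigma\circ a$ is a submersion at $x_0$. By the implicit function theorem, for every $C^1$-nearby composition function, $\sigma\circ a$ has a zero near $x_0$ at which it is a submersion. Near that zero, $W^2\ge|\sigma|^{-2}$. Finally, $|v|^{-2}$ is not integrable at the origin of $\mathbb R^\gamma$ when $\gamma\le2$. ∎

## Appendix C. Proofs of the Results in Sections 6 and 7

### C.1 Proof of Theorem 6

Assume $W<\infty$. We have $\|\hat A-A\|\le\delta$ and $\|\hat b-b\|\le\delta$. Comparing the objective at $\hat w$ with its value at the smallest balancing flow gives
$$\max\{\|\hat A\hat w-\hat b\|,\ \lambda|\hat w|\}\le(\delta+\lambda)(1+W).$$
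As in Appendix A.1, for every $w$,
$$\theta-\sum_iw_iB_{1i}g_{i,1}=\sum_{t\ne1}\langle m_t,(Aw-b)_t\rangle_{\mathcal G}.$$
Clipping does not increase the error. Therefore
$$|\hat\theta-\theta|\le\delta|\hat w|+\Lambda\big(\|\hat A\hat w-\hat b\|+\delta|\hat w|+\delta\big)\le(1+\Lambda)(1+W)\Big(\frac{\delta^2}\lambda+3\delta+\lambda\Big).$$
The last factor is at most $2(\delta+\lambda)^2/\lambda$. ∎

### C.2 Proof of Theorem 7

**Upper bounds.** For $F\in\mathcal F$, let $m_t$ be the element of $\mathcal G$ of least norm with $\int m_t\,dF_{t,k}=\int y\,dF_{1,k}$ for all $k$. Then $\|m_t\|_{\mathcal G}^2\le r/\kappa^2$.

The estimation errors are averages of bounded, independent, centered Hilbert space variables. Hence $\mathbb E[\delta^4\mid a]\le Cn^{-2}$. Theorem 6 and clipping give
$$\mathbb E(\hat\theta-\theta)^2\le C\,\mathbb E\min\Big\{1,\frac{(1+W)^2}n\Big\}=\frac Cn\int_0^{\sqrt n}2s\Pr(1+W>s)\,ds.$$
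For $\gamma\ge1$, inserting Theorem 4 gives the stated bounds. For $\gamma=0$ the bound is trivial.

**Lower bounds.** We apply the van Trees argument along a vector field that extends the perturbation (5).

*The submodel.* Fix $y_1<\dots<y_r$ in $[0,1]$. Let the class laws be supported on these points, so that $F_t$ is given by a column-stochastic matrix $\Phi_t$. Take every $\Phi_t$ near
$$\Phi^*=\tfrac12(I+\mathbf 1\mathbf 1^T/r).$$
This matrix is positive and invertible, and the kernel is strictly positive definite. So these families belong to $\mathcal F$ when $\kappa$ is small.

Take $a^*$, $h$ and $\sigma$ as in Appendix B.3. Let $\Omega$ be a small neighborhood of $\omega^*=(a^*,\Phi^*,\dots,\Phi^*)$ in the affine space of parameters $\omega=(a,\Phi)$. For an estimator $\tilde\theta$, put $\mathcal R(\omega)=\mathbb E_\omega(\tilde\theta-\theta)^2$. Averaging over a uniform prior on $\Phi$ shows that its worst-case risk is at least $c\int_\Omega\mathcal R\,d\omega$. By Jensen's inequality, we may assume that $\tilde\theta$ is not randomized.

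*The vector field.* Let $z=(1,-1,0,\dots,0)^T$, and define a smooth field $\xi$ by
$$\dot a_i=\langle a_i,h_{u_i}(a)\rangle z,\qquad\dot\Phi_t=-\Phi_tz\,h_t(a)^T.$$
It is tangent to the parameter space, because $\mathbf 1^Tz=\mathbf 1^T\Phi_tz=0$. For $i=0,\dots,N$, the derivatives along $\xi$ are
$$\xi(\Phi_{u_i}a_i)=0,\qquad\xi(\Phi_{v_i}a_i)=-\langle\rho_i,h\rangle\,\Phi_{v_i}z.\tag{10}$$
After shrinking $\Omega$, the field has three properties.

(a) The Fisher information $I_\omega(\xi)$ of the data along $\xi$ is at most $Cn|\sigma|^2$. Indeed, all observed cell probabilities are bounded below, and their derivatives are $O(|\sigma|)$ by (10).

(b) We have $\xi\theta\ge c$. Indeed, (10) with $i=0$ gives $\xi\theta=-(y_1,\dots,y_r)\Phi_1z$, which equals $(y_2-y_1)/2$ at $\omega^*$.

(c) We have $|\xi\sigma|\le C|\sigma|$. To see this, take a point with $\sigma=0$. There $\xi$ is the tangent of the curve (5) built from $h(a)$. The observed laws are constant along that curve, so no point on it has a balancing flow. By Lemma 9, $\sigma$ vanishes along the curve. Thus the smooth function $\xi\sigma$ vanishes on the zero set of the submersion $\sigma$, which gives (c).

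*The information inequality.* Let $\chi:\Omega\to[0,1]$ be smooth, compactly supported, and equal to one near $\omega^*$. Put
$$\varphi=\frac{\chi}{|\sigma|^2+1/n}.$$
Let $L_\omega$ be the likelihood on the finite sample space. Integration by parts gives
$$\sum_{\text{data}}\int(\tilde\theta-\theta)\operatorname{div}(\varphi L_\omega\xi)\,d\omega=\int\varphi\,\xi\theta\,d\omega.$$
We have $\operatorname{div}(\varphi L_\omega\xi)=L_\omega\{\operatorname{div}(\varphi\xi)+\varphi\,\xi\log L_\omega\}$, and the score has mean zero. The Cauchy–Schwarz inequality therefore yields
$$\Big(\int\varphi\,\xi\theta\Big)^2\le\int_\Omega\mathcal R\cdot\int\Big[\{\operatorname{div}(\varphi\xi)\}^2+\varphi^2I_\omega(\xi)\Big].\tag{11}$$

By (c), $|\operatorname{div}(\varphi\xi)|\le C/(|\sigma|^2+1/n)$. Together with (a), this bounds the last integral in (11) by
$$C\int_\Omega\frac{1+n|\sigma|^2}{(|\sigma|^2+1/n)^2}\,d\omega=Cn\int_\Omega\frac{d\omega}{|\sigma|^2+1/n}.$$
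Define
$$J_n=\int_{v\in\mathbb R^\gamma,\ |v|\le1}\frac{dv}{|v|^2+1/n},$$
with $J_n=n$ when $\gamma=0$. In coordinates that extend $\sigma$, the preceding bound is at most $CnJ_n$. By (b), the left side of (11) is at least $cJ_n^2$. Hence $R_n\ge cJ_n/n$.

Finally, $J_n$ is of order $n$, $\sqrt n$, $\log n$ and $1$ for $\gamma=0$, $\gamma=1$, $\gamma=2$ and $\gamma\ge3$, respectively. ∎

### C.3 Proof of Corollary 8

By Theorem 7, we need redundancy at least $3$ between $0$ and every other treatment. Intersecting packed sets have a packed union, and every nontrivial partition separates $0$ from some treatment. By Proposition 3, the requirement is therefore equivalent to $f(\pi)\ge2$ for every nontrivial partition $\pi$ of $V$.

The partition into singletons gives $N\ge r(K-1)+2$. To attain this number, take two copies of a cycle through all treatments, together with $r-2$ spanning trees. For $K=2$, the cycle consists of two parallel trials. A partition into $k\ge2$ parts is crossed by at least
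$$2k+(r-2)(k-1)=r(k-1)+2$$
trials, as required.

With a common comparator, isolating any other treatment shows that it must appear in at least $r+2$ trials. That many trials per treatment suffice, since they form $r+2$ edge-disjoint spanning trees. ∎
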